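# Uniform Margins Cure Score Blindness: Generator-Free Convergence Control for the Copula-Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy can be arbitrarily small between two distributions that weight well-separated modes differently. We show that, when both distributions are copulas, this blindness disappears for the whole nonparametric class of Archimedean targets with completely monotone generator. With a fixed product Matérn kernel, a Copula-Stein Discrepancy (CSD) of size $\delta$ forces the Kolmogorov distance to be $\tilde O(\delta^{1/p})$, where $p$ is explicit and the constant **does not depend on the generator**. No assumption is made on the score, the number of modes or the barriers between them. The exponent is optimal already for a single Clayton copula, so multimodality costs at most logarithmic factors. The bound applies to empirical measures and fitted generators, and it gives quantitative control of tail dependence. It fails without the marginal constraint, for nested Archimedean targets, and for the Gaussian kernel. For the score-matching distance we prove linear bounds that extend to every totally positive one-factor copula.

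## 1. Introduction

A goodness-of-fit statistic certifies a model only if a small value implies a good fit. For kernel Stein discrepancies (KSDs), results of this kind are known as convergence control (Gorham & Mackey, 2017; Barp et al., 2024).

Such control depends on the target, and in general it must. The score of a mixture with distant components barely depends on the mixing weights. A distribution can therefore miss an entire mode and still have a negligible KSD (Gorham et al., 2019; Wenliang & Kanagawa, 2020). This is the *blindness* of score-based methods.

Aich & Aich (2025) moved the Stein operator to the copula scale. Their Copula-Stein Discrepancy (CSD) is designed for Archimedean targets, and their aim is to certify dependence, especially in the tails. The standard Archimedean copulas are mixtures of product measures over a latent frailty. As the frailty law varies, the class contains targets with any number of nearly disconnected modes and arbitrarily steep scores. One would expect no useful guarantee to hold across it.

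This paper proves that a single guarantee holds across the whole class. The reason is that the candidate distribution has uniform margins, a property that rank data have automatically up to an error of $1/n$. It is then enough to solve the Stein equation up to errors that the margins control. We show that this can be done with smooth fields whose norms do not depend on the generator.

The contributions are as follows:

1. We bound the Kolmogorov distance by a power of the CSD, uniformly over all completely monotone generators (Theorem 5.1). For bivariate margins, the power does not depend on the ambient dimension.
2. We show that the power is optimal (Theorem 5.2).
3. We derive explicit tail-dependence bounds and a certificate that remains valid when the generator is fitted to the data (Corollaries 5.3 and 5.4).
4. We show that the assumptions on the margins, the target and the kernel each play a necessary role (Proposition 5.5).
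5. We prove linear, target-free bounds for the score-matching distance. These cover, for instance, the copulas of isotropic Gaussian mixtures with ordered means (Theorem B.1).

Section 2 discusses earlier work, Section 3 gives background and Section 4 fixes notation. Section 5 states the results. Appendix A contains their proofs, and Appendix B goes beyond Archimedean families.

## 2. Related Work

### 2.1 Kernel Stein Discrepancies

KSD tests are due to Liu et al. (2016) and Chwialkowski et al. (2016). Gorham & Mackey (2017), Kanagawa et al. (2022) and Barp et al. (2024) prove convergence control for a fixed target under conditions on its score. Gorham et al. (2019) obtain quantitative bounds whose constants depend on the mixing rate of a diffusion.

The metrization and tail-sensitivity statements of Aich & Aich (2025) are qualitative and concern a fixed target. They assume that the Stein kernel is universal. This is incompatible with the Stein identity, because functions of mean zero cannot approximate the constant $1$ uniformly. We use their definitions and their score formula, but not those statements.

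### 2.2 Blindness of Score-Based Methods

Koehler et al. (2023) relate the efficiency of score matching to isoperimetric constants of the target. Proposed remedies for blindness change the objective. They include mixing with a reference density (Zhang et al., 2022), regularization (Bénard et al., 2023) and perturbing the sample (Liu et al., 2023). Here the discrepancy is left unchanged. We know of no earlier lower bound for a KSD with a fixed kernel that is uniform over mixtures with an unrestricted mixing law.

### 2.3 Copulas and Functional Inequalities

In generator coordinates, an Archimedean density depends only on the sum of its arguments (McNeil & Nešlehová, 2009). Step 4 of our main proof is a stable form of the related criterion $\varphi'(v_j)\partial_iC=\varphi'(v_i)\partial_jC$ (Genest & MacKay, 1986).

Holland & Wang (1987) showed that margins and local dependence together determine a bivariate density. Conforti et al. (2023) study a log-Sobolev inequality restricted to couplings. Heredia (2026) proves weighted Poincaré inequalities for Liouville laws, including the Clayton model, assuming an inequality for the radial part. Our results need no radial assumption, because the margins take its place.

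## 3. Background: Frailty Copulas and Stein's Method

### 3.1 Frailty Copulas

Let $W>0$ be a random variable, and set $\psi(x)=\mathbb E e^{-Wx}$ and $\varphi=\psi^{-1}$. The *frailty copula* generated by $W$ is

$$C(u)=\psi(t(u)),\qquad t(u)=\sum_{j=1}^d\varphi(u_j).$$

Given $W=w$, the variables $\varphi(U_j)$ are independent exponentials of rate $w$ (Marshall & Olkin, 1988). These $\psi$ are the completely monotone generators, which are exactly the generators valid in every dimension (Kimberling, 1974). The class includes the positively dependent Clayton, Gumbel, Frank and Joe families.

### 3.2 The Copula-Stein Operator

Define

$$\rho=-\frac1{\varphi'},\qquad \kappa=\frac{\rho'}{\rho},\qquad \beta=\varphi\rho,\qquad M_n=-\frac{\psi^{(n+1)}}{\psi^{(n)}}.$$

The density is $c(u)=|\psi^{(d)}(t(u))|/\prod_j\rho(u_j)$, so the score has components

$$s_j(u)=\frac{M_d(t(u))}{\rho(u_j)}-\kappa(u_j).\tag{1}$$

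The Copula-Stein operator is $\mathcal Tg=\sum_j(\partial_jg_j+s_jg_j)$.

## 4. Standing Assumptions and Notation

**Distributions.** Fix $2\le r\le d$, and let $Q$ be a probability measure on $(0,1)^d$. Write $Q_r$ and $C_r$ for the distribution functions of the first $r$ coordinates. Any other $r$ coordinates can be treated in the same way. Set

$$\operatorname{dist}_r(Q,C)=\sup_v|Q_r(v)-C_r(v)|,\qquad \Delta(Q)=\max_{j\le r}\sup_{u\in[0,1]}|Q(U_j\le u)-u|.$$

**Kernel.** With $b(u)=u(1-u)$, let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the boundary-conditioned product kernel

$$k(u,v)=\prod_{j\le r}b(u_j)\,b(v_j)\,k_1(u_j,v_j).$$

A field $g\in\mathcal H^r$ is regarded as a field on $(0,1)^d$ whose last $d-r$ components vanish.

**Definition 4.1 (Copula-Stein discrepancy).**

$$\mathrm{CSD}_r(Q,C)=\sup\{|\mathbb E_Q\mathcal Tg|:\ \|g\|_{\mathcal H^r}\le1,\ \mathcal Tg\in L^1(Q)\}.$$

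For $r=d$ this is the CSD of Aich & Aich (2025). For an empirical measure, its square is their closed-form V-statistic, with coordinate sums restricted to $j\le r$.

**Assumption 4.2.**

- **A1 (Target).** $C$ is a frailty copula.
- **A2 (Kernel).** For some integer $m\ge2$, the RKHS of $k_1$ is the Sobolev space $H^m(0,1)$, with an equivalent norm.

A2 holds for the Matérn kernel of smoothness $m-\frac12$ (Wendland, 2005, Ch. 10). For example, $k_1(u,v)=(1+|u-v|)e^{-|u-v|}$ has $m=2$. The RKHS of a product kernel is a tensor product. With $B(u)=\prod_{j\le r}b(u_j)$, this gives

$$\|f\|_{\mathcal H}^2\asymp\sum_{\alpha\in\{0,\dots,m\}^r}\|\partial^\alpha(f/B)\|_{L^2}^2.\tag{2}$$

Throughout, $p=r(m+\frac12)$.

## 5. Theoretical Properties

We ask in turn whether a small CSD certifies fit for every generator, whether the rate is optimal, what it says about tails, and which assumptions are needed.

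### 5.1 Generator-Free Convergence Control

**Theorem 5.1 (No blindness).** *Under A2 there is a constant $K$, depending only on $r$ and $k_1$, with the following property. For every $d\ge r$, every frailty copula $C$, every probability measure $Q$ on $(0,1)^d$ and every $\varepsilon\in(0,1]$, the conditions*

$$\mathrm{CSD}_r(Q,C)\le\varepsilon^{p}\qquad\text{and}\qquad\Delta(Q)\le\varepsilon$$

*imply*

$$\operatorname{dist}_r(Q,C)\le\omega(\varepsilon):=K\,(d\log d)\,\varepsilon\log^K(e/\varepsilon).$$

The proof is in Appendix A.2. We set $\omega(0)=0$, and $\omega(\varepsilon)=1$ for $\varepsilon>1$.

In particular, fix $d$ and let $Q^{(n)}$ be copulas and $C^{(n)}$ arbitrary frailty copulas. Then $\mathrm{CSD}_d(Q^{(n)},C^{(n)})\to0$ implies $\|Q^{(n)}-C^{(n)}\|_\infty\to0$.

The proof separates the levels $\tau\in(0,1)$ into two kinds. Where $\beta(\tau)\ge\varepsilon$, the generator is smooth at scale about $\varepsilon$, and we move mass along level sets of $C$. Where $\beta(\tau)\le\varepsilon$, the target may have a bottleneck. There, complete monotonicity forces a drift that keeps all coordinates on the same side of $\tau$, and the margins fix the mass of each side.

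### 5.2 Optimality

**Theorem 5.2 (Sharp exponent).** *Assume A2, and let $C$ be the Clayton copula with $\psi(x)=1/(1+x)$. There are constants $c_1,c_2>0$ and $y\in(1,2)$ such that, for every small $\tau>0$, some copula $Q$ satisfies*

$$\mathrm{CSD}_r(Q,C)\le c_1\tau^p,\qquad (Q_r-C_r)(y\tau,\dots,y\tau)\ge c_2\tau.$$

The proof is in Appendix A.3. The worst case over all generators is thus attained, up to logarithms, in the tail of one fixed target.

### 5.3 Tail Dependence and Fitted Generators

For a copula $Q$, the tail coefficients at level $\tau$ are

$$\lambda_L(Q;\tau)=\frac{Q_2(\tau,\tau)}\tau,\qquad \lambda_U(Q;\tau)=\frac{2\tau-1+Q_2(1-\tau,1-\tau)}\tau.$$

**Corollary 5.3 (Tail sensitivity).** *Under A1–A2, for every copula $Q$, every $\tau\in(0,1)$ and $\lambda\in\{\lambda_L,\lambda_U\}$,*

$$|\lambda(Q;\tau)-\lambda(C;\tau)|\le\tau^{-1}\,\omega\big(\mathrm{CSD}_2(Q,C)^{1/(2m+1)}\big).$$

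This is Theorem 5.1 with $r=2$. Up to logarithms, a discrepancy $\delta$ certifies tail dependence down to levels of order $\delta^{1/(2m+1)}$. By Theorem 5.2, this order cannot be improved.

**Corollary 5.4 (Certificate after fitting).** *Assume A2. Let $\widehat Q_n$ be the empirical measure of the normalized ranks $R_{ij}/(n+1)$ of a sample without ties, and let $C^*$ be the copula of the data. Simultaneously for all frailty copulas $C$,*

$$\operatorname{dist}_r(C^*,C)\le\operatorname{dist}_r(\widehat Q_n,C^*)+\omega\big(\max\{\mathrm{CSD}_r(\widehat Q_n,C)^{1/p},\,1/n\}\big).$$

This follows from $\Delta(\widehat Q_n)\le1/n$ and the triangle inequality. The first term is the usual error of the empirical copula and does not involve $C$. Minimizing the CSD over all frailty laws therefore cannot produce a spurious near-zero, even when $C^*$ is not Archimedean.

### 5.4 The Role of Each Assumption

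**Proposition 5.5 (Blindness returns).** *Take $r=d$.*

1. *(Margins.) Under A2, there are bivariate frailty copulas $C^{(n)}$ and probability measures $Q^{(n)}$ with $\mathrm{CSD}_2(Q^{(n)},C^{(n)})\to0$ and $\liminf\operatorname{dist}_2(Q^{(n)},C^{(n)})\ge\frac12$.*
2. *(Target.) The same holds for $d=4$, with $\frac14$ in place of $\frac12$, where each $Q^{(n)}$ is a copula and each target is a product of two bivariate frailty copulas.*
3. *(Kernel.) Let $k_1$ be a Gaussian kernel. There is a fixed bivariate frailty copula $C$ such that every probability measure on $(0,1)^2$ is a total-variation limit of measures $Q^{(n)}$ with $\mathrm{CSD}_2(Q^{(n)},C)\to0$.*

The proof is in Appendix A.4. In part 3 the limit may be any copula, in which case $\Delta(Q^{(n)})\to0$. Theorem 5.1 therefore has no analogue, with any modulus, for the kernel used in the experiments of Aich & Aich (2025).

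### 5.5 Summary of Theoretical Guarantees

With a Matérn kernel and nearly uniform margins, the CSD controls distribution functions and finite-level tail coefficients uniformly in the generator, with the optimal exponent.

**Remark 5.6 (Extension).** For the distance between scores, the bounds become linear and hold well outside the Archimedean class. See Appendix B.

## 6. Conclusion and Future Work

Uniform margins restore the information that the score of a frailty copula loses. This gives a concrete reason to apply Stein's method on the copula scale, and to prefer kernels of finite smoothness there.

Theorem 5.1 is a lower bound on the discrepancy. It does not bound the null fluctuations of the statistic, which depend on the generator, so uniform power guarantees remain open. We have not optimized the logarithms or the factor $d\log d$. We also do not know whether the Gaussian kernel admits a uniform modulus when the margins are exactly uniform.

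## Impact Statement

This work is theoretical. Its tail guarantees hold down to an explicit level and should not be extrapolated to rarer events in risk assessment.

## Appendix A. Proofs

### A.1 Estimates Valid for Every Generator

The quantity $M_n(x)$ is the mean of $W$ after its law is tilted by $W^ne^{-Wx}$. Its derivative is minus a variance, so $M_n$ is positive and nonincreasing. Since $\rho=|\psi'|\circ\varphi$ and $\rho'=M_1\circ\varphi$, the function $\rho$ is increasing and convex, with $\rho(0+)=0$.

**Lemma A.1.** *Every frailty generator satisfies the following on $(0,1)$.*

1. *$(1/\kappa)'\le1$.*
2. *$0<\beta(u)\le u\log(1/u)\le1-u$, and $\beta'=\kappa\beta-1$.*
3. *With $\ell=\log(e/\beta)$, we have $|\rho^{(n)}|\le K_n\rho\,(\ell/\beta)^n$ and $|\varphi^{(n)}|\le K_n\varphi\,(\ell/\beta)^n$, where $K_n$ depends only on $n$.*
4. *For $0<z<\tau<1$,*
$$M_d(\varphi(\tau-z))\le\frac{\rho(\tau)}z\Big(4+2d\log\frac{2d}z\Big).$$

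*Proof.* (1) By convexity, $(\rho/\rho')'=1-\rho\rho''/\rho'^2\le1$.

(2) The function $\log\psi$ is convex. Its tangent at $\varphi(u)$, evaluated at $0$, gives $\log u+\beta(u)/u\le0$. The formula for $\beta'$ follows from $\varphi'=-1/\rho$.

(3) Let $x=\varphi(u)$, and let $\mathbb E^*$ denote the tilt by $We^{-Wx}$. Then

$$\mathbb E^*e^{Wx/2}=\mathbb E[Wxe^{-Wx/2}]/\beta\le1/\beta.$$

Hence $\mu_n:=\mathbb E^*W^n\le K_n(\ell/x)^n$. We have $\rho'=\mu_1$ and $d\mu_n/du=(\mu_{n+1}-\mu_1\mu_n)/\rho$. By induction, $\rho^{n-1}\rho^{(n)}$ is a fixed linear combination of products $\mu_{i_1}\cdots\mu_{i_l}$ with $i_1+\dots+i_l=n$. As $\beta=x\rho$, this gives the first bound. The second follows by differentiating $\varphi'=-1/\rho$ and using $1/\rho=\varphi/\beta$.

(4) Put $x=\varphi(\tau)$, $y=\varphi(\tau-z)$ and $w=2\rho(\tau)/z$. Convexity of $\psi$ gives $z\le\rho(\tau)(y-x)$, so $1/y\le\rho(\tau)/z$.

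Markov's inequality gives $\mathbb E[e^{-Wx};W>w]\le\rho(\tau)/w=z/2$. Since $z=\mathbb E[e^{-Wx}-e^{-Wy}]$ and $e^{-Wx}-e^{-Wy}\le Wy$, it follows that $\mathbb E[Wy;W\le w]\ge z/2$. By Jensen's inequality,

$$\mathbb E[(Wy)^de^{-Wy}]\ge(z/2)^de^{-wy}.$$

Apply Jensen's inequality again, under the tilt by $W^de^{-Wy}$, and use $a^de^{-a/2}\le d^d$:

$$e^{yM_d(y)/2}\le\frac{\mathbb E[(Wy)^de^{-Wy/2}]}{\mathbb E[(Wy)^de^{-Wy}]}\le(2d/z)^de^{wy}.$$

Thus $M_d(y)\le2w+(2d/y)\log(2d/z)$, which gives the claim. ∎

### A.2 Proof of Theorem 5.1

**Conventions.** Constants $K$ depend only on $r$ and $k_1$. By enlarging the final constant, we may assume that $\varepsilon$ is smaller than a threshold depending only on $r$ and $k_1$. Put

$$L=\log(1/\varepsilon),\qquad\eta=\varepsilon/L^2,\qquad D=d\log d.$$

We write $X\lesssim Y$ for $X\le KL^KY$.

For $j\le r$ and every interval $I$, the marginal condition gives

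$$Q(U_j\in I)\le|I|+2\varepsilon.\tag{3}$$

It also gives, for every $i\le r$ and $\tau\in(0,1)$,

$$\mathbb E_Q[M_d(t(U));\,U_i\le\tau-\eta]\lesssim D\rho(\tau).\tag{4}$$

To see (4), note that $t(U)\ge\varphi(U_i)$. By Lemma A.1(4), the integrand is $\lesssim D\rho(\tau)/(\tau-U_i)$. Split the range $[\eta,1]$ of $\tau-U_i$ into $O(L)$ dyadic intervals and apply (3).

Let $G=\{u:\beta(u)\ge\varepsilon\}$. Lemma A.1(2) gives $G\subset[\varepsilon/(2L),1-\varepsilon]\subset[4\eta,1-4\eta]$. Wherever $\beta\ge\varepsilon/2$, we have $\kappa\le KL/\beta$ and $|\beta'|\le KL$. Consequently, on the closed $2\eta$-neighborhood of $G$,

$$\beta\ge\varepsilon/2,\qquad|\rho^{(n)}|\lesssim\rho\beta^{-n},\qquad|\varphi^{(n)}|\lesssim\varphi\beta^{-n}\qquad(n\le m+1).\tag{5}$$

Also, $\rho(u+\eta)\le2\rho(u)$ for $u\in G$.

Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

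$$\chi_{a,a'}(u)=\Theta\Big(\frac{u-a}\eta\Big)\,\Theta\Big(\frac{a'-u}\eta\Big).$$

This cutoff is supported in $[a,a']$ and equals $1$ on $[a+\eta,a'-\eta]$. Its derivative is positive only on $[a,a+\eta]$.

**Step 1: Admissible fields.** Call a smooth field $g$ supported in $[\eta,1-\eta]^r$ *admissible* if

$$|\partial^\alpha\partial_jg_j|\lesssim\varepsilon^{-|\alpha|}\qquad\text{for all }j\le r\text{ and }\alpha\in\{0,\dots,m\}^r.$$

We claim that every admissible field satisfies

$$|\mathbb E_Q\mathcal Tg|\lesssim\varepsilon.\tag{6}$$

By (2) and Leibniz's rule, $\|g_j\|_{\mathcal H}$ is at most a constant times the largest $L^2$ norm of

$$|\partial^\alpha g_j|\prod_{i\le r}b(u_i)^{-l_i-1},\qquad\alpha_i+l_i\le m.$$

If $\alpha_j\ge1$, then $|\partial^\alpha g_j|\lesssim\varepsilon^{1-|\alpha|}$. If $\alpha_j=0$, integrating in $u_j$ from the nearer endpoint gives $|\partial^\alpha g_j|\lesssim\varepsilon^{-|\alpha|}b(u_j)$.

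Now $\|b^{-l-1}\|_{L^2(\eta,1-\eta)}\lesssim\varepsilon^{-l-1/2}$. Each coordinate $i\ne j$ therefore contributes a factor $\lesssim\varepsilon^{-m-1/2}$, and coordinate $j$ contributes $\lesssim\varepsilon^{-m+1/2}$. Hence $\|g\|_{\mathcal H^r}\lesssim\varepsilon^{1-p}$, and (6) follows. This is the only use of the discrepancy.

**Step 2: A drift criterion.** Let $i\ne j$ be at most $r$, and let $\tau\in(0,1)$. Suppose that $\gamma\ge0$ is smooth, is supported in $[\eta,1-\eta]$, and satisfies:

- (a) $|\gamma^{(n)}|\lesssim\varepsilon^{1-n}$ for $1\le n\le m+1$;
- (b) $\gamma/\rho\lesssim\varepsilon/\rho(\tau)$;
- (c) $\gamma'-\kappa\gamma\le-\frac14\mathbf 1_I+KL^K\mathbf 1_{I'}$ for intervals $I$ and $I'$ with $|I'|\le\eta$.

Then

$$Q(U_i\le\tau,\ U_j\in I)\lesssim D\varepsilon.\tag{7}$$

To prove this, put $w(u)=\chi_{\eta,\tau-\eta}(u_i)\prod_{l\le r,\,l\ne i,j}\chi_{\eta,1-\eta}(u_l)$. Let $g$ have the single nonzero component $g_j=\gamma(u_j)w(u)$. It is admissible by (a), and (1) gives

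$$\mathcal Tg=w(u)\Big[(\gamma'-\kappa\gamma)(u_j)+M_d(t(u))\,\frac{\gamma(u_j)}{\rho(u_j)}\Big].$$

Take expectations. Use (6) on the left, (c) and (3) for the first term, and (b) and (4) for the second. This yields $\mathbb E_Q[w\,\mathbf 1_I(U_j)]\lesssim D\varepsilon$. By (3), $w=1$ on $\{U_i\le\tau\}$ outside a set of measure $\lesssim\varepsilon$. This proves (7).

**Step 3: Coordinates rarely separate.** For every $\tau\in(0,1)$, with $\sigma=\varepsilon/\rho(\tau)$, we claim that

$$Q\big(U_i\le\tau,\ U_j>\max\{\tau,\psi(\sigma)\}\big)\lesssim D\varepsilon.\tag{8}$$

*Case 1: $\beta(\tau)\le\varepsilon$.* Here $\psi(\sigma)\le\tau$. By (3) we may assume $\tau<1-3\varepsilon$.

Some point of $[\tau,\tau+2\varepsilon]$ has $\kappa\ge1/(2\varepsilon)$. Otherwise $\beta'=\kappa\beta-1<-\frac12$ as long as $\beta\le\varepsilon$, and $\beta$ would become negative. Lemma A.1(1) now gives

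$$\kappa(u)\ge1/z\quad\text{for }u\ge\tau+2\varepsilon,\qquad\text{where }z=u-\tau+2\varepsilon.$$

Put $Z=1-\tau+2\varepsilon$, and take

$$\gamma=f\chi,\qquad f=z\log(Z/z),\qquad\chi=\chi_{\tau+2\varepsilon,1-\eta}.$$

On the support of $\chi$, we have $|f^{(n)}|\lesssim\varepsilon^{1-n}$ for $n\ge1$. Where $\chi$ varies, $f\lesssim\varepsilon$, because $z\le5\varepsilon$ at the left end and $f\le Z-z=1-u$ at the right end. This gives (a).

Since $\kappa\ge1/z$, the ratio $z/\rho$ is nonincreasing on $[\tau+2\varepsilon,1)$. It is therefore at most $4\varepsilon/\rho(\tau)$, which gives (b). Finally,

$$\gamma'-\kappa\gamma\le z(\gamma/z)'=-\chi+f\chi'.$$

This gives (c) with $I=[\tau+2\varepsilon+\eta,1-2\eta]$. Now (7) and (3) yield (8).

*Case 2: $\beta(\tau)>\varepsilon$.* Let $\tau^+$ be the first point after $\tau$ at which $\beta=\varepsilon$. Then $[\tau,\tau^+]\subset G$. Case 1, applied at $\tau^+$, bounds $Q(U_i\le\tau,U_j>\tau^+)$. For the remaining part take

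$$\gamma=f\chi,\qquad f=\rho\cdot(F\circ\varphi),\qquad F(x)=\frac{\sigma x}{\sigma+x},\qquad\chi=\chi_{\tau,\tau^+}.$$

We have $F(x)\le\min(x,\sigma)$ and $|x^nF^{(n)}(x)|\le n!\,F(x)$. Hence $f\le\beta$, and (5) gives $|f^{(n)}|\lesssim f\beta^{-n}\le\varepsilon^{1-n}$ on $[\tau,\tau^+]$ for $n\ge1$.

Within distance $\eta$ of the left end, $f\le\sigma\rho\le2\varepsilon$. Within distance $\eta$ of the right end, $f\le\beta\lesssim\varepsilon$. This gives (a). Condition (b) holds because $\gamma/\rho\le\sigma$. Finally,

$$\gamma'-\kappa\gamma=\rho\,(\gamma/\rho)'=-(F'\circ\varphi)\,\chi+f\chi',$$

and $F'\ge\frac14$ on $[0,\sigma]$. This gives (c) with $I=[\max\{\psi(\sigma),\tau+\eta\},\tau^+-\eta]$. Again (7) and (3) yield (8).

**Step 4: Moving along a level set.** Fix $v\in(0,1]^r$ with $\tau=C_r(v)\in G$. Relabel the coordinates so that $v_1=\min_jv_j$. Put

$$a_j=\varphi(v_j),\qquad A=\sum_{j\le r}a_j=\varphi(\tau),\qquad\sigma=\varepsilon/\rho(\tau)\le A.$$

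Define $a'_j=\min(a_j,\sigma)$ for $j\ge2$, and $a'_1=A-\sum_{j\ge2}a'_j$. Let $v'_j=\psi(a'_j)$. We claim that

$$|Q_r(v)-Q_r(v')|\lesssim D\varepsilon.\tag{9}$$

Let $\lambda=a-a'$, so that $\sum_j\lambda_j=0$ and $|\lambda_j|\le A$. For $z\in[0,1]$ put $v_j(z)=\psi(a_j-z\lambda_j)$. Then $\dot v_j=\lambda_j\rho(v_j)$. Whenever $\lambda_j\ne0$, the path $v_j(z)$ stays in $[\tau,\psi(\sigma)]$.

Choose $\tau^-\le\tau$ with $\rho(\tau^-)=\varepsilon/A$. On $[\tau^-,\tau]$ we have $\beta\ge A\rho(\tau^-)=\varepsilon$. On $[\tau,\psi(\sigma)]$ we have $\beta\ge\sigma\rho(\tau)=\varepsilon$. Thus $[\tau^-,\psi(\sigma)]\subset G$. Define

$$\zeta(u)=\Theta\Big(\frac{u-\tau^-+2\eta}\eta\Big),\qquad h_z(u)=\prod_{l\le r}\chi_{\eta,\min\{v_l(z),1-\eta\}}(u_l),\qquad\bar h=\int_0^1h_z\,dz,$$

and take the field

$$g_j(u)=\lambda_j\,\rho(u_j)\,\zeta(u_j)\,\bar h(u).$$

*Admissibility.* Let $\lambda_j\ne0$. Each derivative of $g_j$ in a coordinate other than $j$ costs a factor $\lesssim1/\varepsilon$. So it suffices to show that $\int_0^1|f_z^{(n)}(u)|\,dz\lesssim\varepsilon^{1-n}$ for $1\le n\le m+1$, where

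$$f_z(u)=\lambda_j\,\rho(u)\,\zeta(u)\,\Theta\big((v_j(z)-u)/\eta\big).$$

The bounds (5) hold on the support of $f_z$. Every term in Leibniz's formula is therefore $\lesssim|\lambda_j|\rho(u)\varepsilon^{-n}$. There are three kinds of term.

- If the last factor is differentiated, then $v_j(z)\in[u,u+\eta]$. These $z$ have measure at most $\eta/(|\lambda_j|\rho(u))$.
- If $\zeta$ is differentiated, then $u\le\tau^-$, so $|\lambda_j|\rho(u)\le\varepsilon$.
- If only $\rho$ is differentiated, the term is $\lesssim|\lambda_j|\rho\beta^{-n}$. It vanishes unless $0\le a_j-z\lambda_j\le\varphi(u)$, and these $z$ have measure at most $\varphi(u)/|\lambda_j|$. Its integral is thus $\lesssim\beta^{1-n}$.

Each kind contributes $\lesssim\varepsilon^{1-n}$, so $g$ is admissible.

*The Stein operator.* By (1) and $\sum_j\lambda_j=0$,

$$\mathcal Tg=\bar h\sum_j\lambda_j\rho(u_j)\zeta'(u_j)-\bar h\,M_d(t(u))\sum_j\lambda_j\big(1-\zeta(u_j)\big)+\sum_j\lambda_j\rho(u_j)\zeta(u_j)\,\partial_j\bar h.$$

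In the first sum, each summand is $\lesssim1$ and confines $u_j$ to an interval of length $\eta$. By (3), its expected absolute value is $\lesssim\varepsilon$. By (4), that of the second term is $\lesssim AD\rho(\tau^-)=D\varepsilon$.

For the third term, put

$$\delta_{j,z}(u)=\eta^{-1}\Theta'\big((v_j(z)-u_j)/\eta\big)\prod_{l\ne j}\chi_{\eta,\min\{v_l(z),1-\eta\}}(u_l).$$

When $\lambda_j\ne0$, we have $\zeta(u_j)\,\partial_jh_z=-\delta_{j,z}$. Also $\partial_zh_z=\sum_j\lambda_j\rho(v_j(z))\,\delta_{j,z}$. The third term therefore equals

$$h_0-h_1+\sum_j\int_0^1\lambda_j\big[\rho(v_j(z))-\rho(u_j)\big]\delta_{j,z}\,dz.$$

On the support of $\delta_{j,z}$, convexity places the bracket in $[0,\eta\rho'(v_j(z))]$. By (3), $\mathbb E_Q\delta_{j,z}\lesssim1$. Moreover $\lambda_j\rho'(v_j)=\frac d{dz}\log\rho(v_j)$, so

$$\int_0^1|\lambda_j|\rho'(v_j(z))\,dz\le\log\frac{\rho(\psi(\sigma))}{\rho(\tau)}=\log\frac{\beta(\psi(\sigma))}\varepsilon\le L.$$

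Together with (6), these estimates give $|\mathbb E_Q(h_0-h_1)|\lesssim D\varepsilon$. By (3), $\mathbb E_Qh_0$ and $\mathbb E_Qh_1$ differ from $Q_r(v)$ and $Q_r(v')$, respectively, by $\lesssim\varepsilon$. This proves (9).

**Step 5: Conclusion.** Fix $v$, with $v_1=\min_jv_j$ after relabeling. Put $\tau=C_r(v)$. The cases $\tau\in\{0,1\}$ are trivial, so let $0<\tau<1$, $A=\varphi(\tau)$ and $\sigma=\varepsilon/\rho(\tau)$.

*Lower bound.* If $\beta(\tau)<\varepsilon$, use $Q_r(v)\ge Q_r(\tau,\dots,\tau)$. If $\beta(\tau)\ge\varepsilon$, use (9) and $Q_r(v')\ge Q_r(\tau,\psi(\sigma),\dots,\psi(\sigma))$. In both cases, (8) and $Q(U_1\le\tau)\ge\tau-\varepsilon$ give $\tau-Q_r(v)\lesssim D\varepsilon$.

*Upper bound when $\beta(\tau)\ge L^2\varepsilon$.* Since $\beta'\ge-1$, we have $\beta\ge L^2\varepsilon/2$ on $[\tau,\tau+2r\varepsilon]$. On this interval $\kappa\le K/(L\varepsilon)$, and hence $\rho\le2\rho(\tau)$. It follows that

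$$\varphi(\tau+2r\varepsilon)\le A-r\sigma\le a'_1.$$

Thus $Q_r(v')\le v'_1+\varepsilon\le\tau+(2r+1)\varepsilon$. By (9), $Q_r(v)-\tau\lesssim D\varepsilon$.

*Upper bound when $\beta(\tau)<L^2\varepsilon$.* Let $\tau'$ be the first point of $[\tau,v_1]$ at which $\beta=L^2\varepsilon$, or $\tau'=v_1$ if there is none. Since $A\le r\varphi(v_1)\le r\varphi(\tau')$,

$$\tau'-\tau\le\rho(\tau')\big(A-\varphi(\tau')\big)\le(r-1)\beta(\tau')\lesssim\varepsilon.$$

If $\tau'=v_1$, then $Q_r(v)\le\tau'+\varepsilon$. Otherwise choose $\tilde v\ge v$ with $C_r(\tilde v)=\tau'$. Then $Q_r(v)\le Q_r(\tilde v)$, and the previous case applies to $\tilde v$. Either way, $Q_r(v)-\tau\lesssim D\varepsilon$. ∎

### A.3 Proof of Theorem 5.2

Here constants may depend on $d$. Put $\Pi=\prod_{j\le d}u_j$ and $R=\Pi\cdot(1+t(u))$. Both are polynomials of degree one in each variable, and

$$c=d!\,\Pi^{d-1}R^{-d-1},\qquad s_j=\frac{d-1}{u_j}-(d+1)\frac{\partial_jR}R,\qquad|s_j|\le\frac K{u_j}.$$

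For $g\in\mathcal H^r$, the function $\mathcal Tg$ is bounded. The density $c$ is bounded on each interior coordinate line, so integration by parts gives $\mathbb E_C\mathcal Tg=0$.

Let $\vartheta(x)=\exp\big(-1/((x-1)(2-x))\big)$ on $(1,2)$, and $\vartheta=0$ elsewhere. Let $N=m+4$, and choose $y\in(1,2)$ with $\vartheta^{(N)}>0$ on $(1,y]$. Set

$$f(u)=c_0\,\tau^{2-3d}\,\Pi R\prod_{j\le r}\vartheta^{(N)}(u_j/\tau)\prod_{j>r}\vartheta(u_j/\tau).$$

On $[\tau,2\tau]^d$ we have $c\asymp\tau^{1-d}$ and $\Pi R\asymp\tau^{2d-1}$. Hence $|f|\le c$ for a small constant $c_0>0$. The integral of $f$ in any one of the first $r\ge2$ variables is zero, so $c+f$ is the density of a copula $Q$. The choice of $y$ gives $(Q_r-C_r)(y\tau,\dots,y\tau)\ge c_2\tau$.

Next,

$$\mathbb E_Q\mathcal Tg=\sum_{j\le r}\int\frac{g_j}B\,F_j\,du_1\cdots du_r,\qquad F_j=B\int(s_jf-\partial_jf)\,du_{r+1}\cdots du_d.$$

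Each $F_j$ is supported in $[\tau,2\tau]^r$ and is bounded by a constant. It is a linear combination of products $\prod_{i\le r}u_i^{n_i}\vartheta^{(N_i)}(u_i/\tau)$ with $n_i\le4$ and $N_i\ge N$. Its moments of order less than $m$ therefore vanish in each variable separately.

It follows that $F_j=\partial_1^m\cdots\partial_r^mG_j$, where $G_j$ is supported in $[\tau,2\tau]^r$ and $|G_j|\le K\tau^{rm}$. Thus $\|G_j\|_{L^2}\le K\tau^p$. Integration by parts and (2) give $\mathrm{CSD}_r(Q,C)\le c_1\tau^p$. ∎

### A.4 Proof of Proposition 5.5

For a measure $Q$ with density $q$, put $J(Q,C)=\int\|\nabla q-qs\|_1\,du$. This is convex in $Q$. If $q\in W^{1,1}$, integration by parts gives $\mathrm{CSD}_d(Q,C)\le KJ(Q,C)$.

**Part 1.** Let $W$ be uniform on $\{1,n\}$, and let $P_w$ be the law of $U$ given $W=w$. Its density is a product of the bounded monotone functions $we^{-w\varphi(u_j)}/\rho(u_j)$, so it lies in $W^{1,1}$. Its score is (1) with $w$ in place of $M_2(t)$.

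Work in the coordinates $x_j=\varphi(u_j)$, where $1/\rho(u_j)\le2e^{t}$. For both $w=1$ and $w=n$,

$$J(P_w,C)=\sum_{j=1}^2\int\frac{n-1}{\rho(\psi(x_j))}\,\frac{e^{-t}\,n^2e^{-nt}}{e^{-t}+n^2e^{-nt}}\,dx\le4n\int_0^\infty t\min\{1,n^2e^{-(n-1)t}\}\,dt.$$

The right side is $O(n^{-1}\log^2n)$. As $n\to\infty$, $P_1$ concentrates on $(0,\frac12)^2$ and $P_n$ concentrates on $(\frac12,1)^2$. Take $Q^{(n)}=P_1$.

**Part 2.** Take the target $C\otimes C$ and the copula $Q^{(n)}=\frac12(P_1\otimes P_1+P_n\otimes P_n)$. By convexity and part 1, $J\to0$. At $(\frac12,\frac12,\frac12,\frac12)$, the two distribution functions tend to $\frac14$ and $\frac12$.

**Part 3.** Put $w_n=e^{-n^4}$. Let $W$ have the law

$$Z^{-1}\sum_{n\ge1}2^{-n}\big(\delta_{w_n}+e^{-n^2}\delta_{w_n/2}\big),$$

where $Z$ is the normalizing constant. Let $\tau_n=\mathbb P(W\le w_{n+1})\sim2^{-n}/Z$ and $u_n(y)=\psi(y/w_n)$. For $1\le y\le n^4$, the atoms above $w_n$ make doubly exponentially small contributions, and

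$$u_n(y)=\tau_n+Z^{-1}2^{-n}e^{-y}+O(e^{-n^2}).$$

Fix $y'\in[2,3]$. As a function of $y$, the density $c(u_n(y),u_n(y'))$ is proportional to

$$\mathbb E_y^*\big[(W/w_n)\,e^{-y'W/w_n}\big],\tag{10}$$

where $\mathbb E_y^*$ denotes the tilt by $We^{-yW/w_n}$. The relative weights under this tilt are $e^{-y}$ at $w_n$, then $\frac12e^{-n^2-y/2}$ at $w_n/2$, and $e^{-4n^3+O(n^2)}$ on all smaller atoms together.

At $y=n^2$, $3n^2$ and $n^4$, the three weights dominate in turn. So (10) tends to $e^{-y'}$, $\frac12e^{-y'/2}$ and $0$, respectively. The middle value is strictly the largest, and all three points $u_n(y)$ lie within $O(e^{-n^2})$ of $\tau_n$.

By the mean value theorem, there are two points of the form

$$\tau_n\big(1+o(1),\ 1+e^{-y'}+o(1)\big)$$

at which $s_1\ge c_0e^{n^2}$ and $s_1\le-c_0e^{n^2}$, respectively, for some $c_0>0$. At both points $|s_2|=O(2^n)$. This follows from (1), since $M_1$ and $M_2$ are $O(w_n)$ on $[y'/w_n,\infty)$ and $\rho(u_n(y'))\asymp2^{-n}w_n$.

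Now let $g\in\mathcal H^2$ be nonzero. By symmetry assume $g_1\not\equiv0$. With a Gaussian kernel, $g_1$ and $g_2$ are entire. Let $P$ be the lowest nonzero homogeneous part of $g_1$ at the origin, of degree $l$. Choose $y'$ with $P(1,1+e^{-y'})\ne0$.

At both points $g_1=\tau_n^l\big(P(1,1+e^{-y'})+o(1)\big)$. At one of them, therefore,

$$\mathcal Tg\le-c_0'\,2^{-ln}e^{n^2}+O(2^n)\longrightarrow-\infty.$$

Write $\mathcal Tg(u)=\langle g,\xi(u)\rangle$, where $\xi(u)_j=\partial_{u_j}k(u,\cdot)+s_j(u)k(u,\cdot)$. We have shown that no closed half-space contains all the vectors $\xi(u)$. By the Hahn–Banach theorem, their convex hull is dense in $\mathcal H^2$.

Let $Q'$ be a compactly supported probability measure on $(0,1)^2$, and let $\theta\in(0,1)$. By density, a finitely supported probability measure $\nu$ can make

$$\mathrm{CSD}_2\big((1-\theta)Q'+\theta\nu,\,C\big)=\Big\|(1-\theta)\int\xi\,dQ'+\theta\int\xi\,d\nu\Big\|$$

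as small as we wish. Let $\theta\to0$, and let $Q'$ tend to the given measure in total variation. ∎

## Appendix B. Extension Beyond Archimedean Families

A *totally positive one-factor copula* has density

$$c(u)=\int_0^1\prod_{j=1}^dc_j(u_j,v)\,dv.$$

Here each $c_j>0$ integrates to one in each variable, and $c_j(u,v')/c_j(u,v)$ is nondecreasing in $u$ whenever $v<v'$. See Krupskii & Joe (2013) for factor copulas.

Frailty copulas have this form, with $W$ a nondecreasing function $w(v)$ of the factor. So does the copula of any mixture of Gaussians $N(\mu,\sigma^2I)$ with a common variance and coordinatewise ordered means. Such mixtures include the standard examples of blindness.

In this appendix $r=d$, and $Q$ has a density $q$ such that $R=q/c$ is continuously differentiable on $(0,1)^d$. The score distance is

$$J=\sum_j\int|\partial_jR|\,dC=\mathbb E_Q\|\nabla\log(q/c)\|_1.$$

By Cauchy–Schwarz, $J^2$ is at most $d$ times the Fisher divergence $\mathbb E_Q\|\nabla\log(q/c)\|_2^2$.

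**Theorem B.1 (Score matching with known margins is not blind).**

1. *For every frailty copula, $\operatorname{dist}_d(Q,C)\le J+\Delta(Q)$.*
2. *For every totally positive one-factor copula, $\operatorname{dist}_d(Q,C)\le21\cdot3^dJ+4\Delta(Q)$.*
3. *For every frailty copula $C$ and every copula $Q$, $d_{\mathrm{TV}}(Q,C)\le4\cdot15^dJ$.*

*Proof.* We may assume $J<\infty$.

**Step 1: Proof of part 1.** In the coordinates $x_j=\varphi(u_j)$, the target has density $|\psi^{(d)}(\sum_jx_j)|$. Given $v$, put $a_j=\varphi(v_j)$, $A=\sum_ja_j$ and $a'=(A,0,\dots,0)$. Let $a(z)$, $z\in[0,1]$, be the segment from $a$ to $a'$. With $X_j=\varphi(U_j)$ and $R$ viewed as a function of $x$,

$$Q(X>a(z))=\int_{(0,\infty)^d}R(a(z)+y)\,\big|\psi^{(d)}\big(A+\textstyle\sum_jy_j\big)\big|\,dy.$$

The set of $z$ with $a_j(z)<x_j$ has measure at most $x_j/|a_j-a'_j|$. Therefore

$$|Q(X>a)-Q(X>a')|\le\sum_j\int x_j|\partial_{x_j}R|\,dC=\sum_j\int\beta(u_j)|\partial_{u_j}R|\,dC\le J.$$

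The first probability is $Q_d(v)$. The second is $Q(U_1\le C(v))$, which is within $\Delta(Q)$ of $C(v)$.

**Step 2: Reduction to the mixing weights.** Let $P_v$ be the product measure with marginal densities $c_j(\cdot,v)$ and distribution functions $F_j(\cdot\,|\,v)$. Total positivity gives

$$c_j(u,v)\,c_j(u',v')\ge c_j(u',v)\,c_j(u,v')$$

on the two quadrants $\{u'<u,v'<v\}$ and $\{u'>u,v'>v\}$. Integrate over both. With $F=F_j(u\,|\,v)$ and $\pi=\int_0^vc_j(u,v')\,dv'$, we obtain

$$c_j(u,v)\ge F\pi+(1-F)(1-\pi)\ge F(1-F).$$

This is the classical criterion for a one-dimensional Cheeger inequality (Bobkov & Houdré, 1997). Indeed, for independent $Y,Y'$ with density $c_j(\cdot,v)$ and any $\phi\in C^1$,

$$\mathbb E|\phi(Y)-\phi(Y')|\le2\int|\phi'|\,F(1-F)\,du\le2\,\mathbb E|\phi'(Y)|.$$

Put $f(v)=\int R\,dP_v-1$ and $e(v)=\int|R-1-f(v)|\,dP_v$. These are finite for almost every $v$. Resampling one coordinate at a time gives $\int_0^1e\le2J$. Consequently, for every measurable $|\phi|\le1$,

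$$\Big|\mathbb E_Q\phi-\mathbb E_C\phi-\int_0^1f(v)\,\mathbb E_{P_v}\phi\,dv\Big|\le2J.\tag{11}$$

Define the overlaps $o_j(v,v')=\int\min\{c_j(u,v),c_j(u,v')\}\,du$. Integrating the triangle inequality against the product of these minima gives

$$|f(v)-f(v')|\prod_jo_j(v,v')\le e(v)+e(v').\tag{12}$$

**Step 3: Proof of part 2.** Let $\Phi(\tau)=\int_0^\tau f$ and $S=\max|\Phi|$. We have $\Phi(0)=\Phi(1)=0$. For every nonincreasing $\alpha:(0,1)\to[0,1]$,

$$\int f\alpha\,dv=\int\Phi\,d(-\alpha),$$

and the measure $d(-\alpha)$ has mass at most one. Taking $\alpha=\prod_jF_j(u_j\,|\,\cdot)$ and using (11) gives $\operatorname{dist}_d(Q,C)\le2J+S$.

Suppose $\Phi(\tau)=S>0$; the other sign is symmetric. Let $I$ be the component of $\{\Phi>0.9S\}$ that contains $\tau$. There are two cases.

First, suppose $o_j(v,v')<\frac13$ for some $j$ and some $v<v'$ in $I$. The two densities cross once, so $F_j(u\,|\,v)-F_j(u\,|\,v')>\frac23$ for some $u$. With $\alpha=F_j(u\,|\,\cdot)$, inequality (11) gives

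$$\Delta(Q)+2J\ge\tfrac23(0.9S)-\tfrac13S\ge S/4.$$

Second, suppose all overlaps on $I$ are at least $\frac13$. The positive and negative parts of $f$ each have integral at least $S/10$ over $I$. Since $\int e\le2J$, there are $v,v'\in I$ with $f(v)>0>f(v')$ and with $e\le(20J/S)|f|$ at both points. Then (12) gives $S\le20\cdot3^dJ$.

In either case part 2 follows.

**Step 4: Proof of part 3.** Let $\Gamma=\{e<15^{-d}|f|\}$. Then $\int_{\Gamma^c}|f|\le2\cdot15^dJ$.

Two exponential laws with rates $w<w'$ have overlap at least $w/w'$. By (12), points of $\Gamma$ at which $f$ has opposite signs therefore have rates differing by a factor greater than $15$. Their intervals $\big(\frac1{5w(v)},\frac3{w(v)}\big)$ are disjoint.

Let $\phi(u)=\operatorname{sign}f(v)$ when $\varphi(u_1)$ lies in the interval of some $v\in\Gamma$, and let $\phi(u)=0$ otherwise. Since $e^{-1/5}-e^{-3}>\frac34$, we have $f(v)\,\mathbb E_{P_v}\phi\ge|f(v)|/2$ on $\Gamma$.

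Because $Q$ is a copula, $\mathbb E_Q\phi=\mathbb E_C\phi$. Hence (11) gives

$$\tfrac12\int_\Gamma|f|\le2J+\int_{\Gamma^c}|f|,\qquad\text{so}\qquad\int|f|\le(4+6\cdot15^d)J.$$

A final use of (11) gives $2\,d_{\mathrm{TV}}(Q,C)\le2J+\int|f|\le8\cdot15^dJ$. ∎
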